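\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}
\newtheorem{setting}[theo]{Setting}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\net}{\mathrm{NN}}
\newcommand{\eps}{\varepsilon}
\newcommand{\size}{\operatorname{size}}

\title{A short proof of weak approximation by compositional neural networks
in convex optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
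\maketitle

\begin{abstract}
Compositional structure allows neural networks (NNs) of moderate size to
represent solutions of high-dimensional optimal control problems. Gr\"une,
Kleinberg, Kruse \& Sperl (arXiv:2511.05339, Theorem~4.5) show that, if the
cost is convex in the control, then $O(\eps^{-(4r+1)})$ neurons suffice to
produce $\eps$-optimal controls, where $r$ is determined by the compositional
structure. We give a simpler proof of this theorem. The original argument
combines the convergence theory of exact gradient descent with a stability
analysis of perturbed iterations. We replace both by one inequality for the
sequence that the network computes, and prove it by induction from Taylor's
formula. The same argument lowers the complexity bound to $O(\eps^{-(2r+1)})$.
\end{abstract}

\tableofcontents

\section{Introduction}

The effort of solving an optimal control problem on a grid grows exponentially
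with the dimension of the state. Neural networks (NNs) face the same curse of
dimensionality for general smooth functions, but they can avoid it for
functions that are composed of low-dimensional pieces (see, e.g.,
\cite{Mhaskar,Poggio}). Kang and Gong \cite{KG} developed a quantitative theory
of such compositional functions and used it to approximate optimal controls
when the cost has a positive definite Hessian in the control. Gr\"une,
Kleinberg, Kruse, and Sperl \cite[Theorem~4.5]{GKKS} extended this to costs that
are merely convex. As minimizers need not be unique in that case, their
approximation is a weak one: the control returned by the network has a cost
within $\eps$ of the optimal cost.

The proof in \cite{GKKS}, which is the only one we know of, unrolls gradient
descent, with gradients replaced by difference quotients of a network that
approximates the cost. The analysis of this iteration has four parts. It quotes
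from \cite{Nesterov} the convergence rate of exact gradient descent and the
monotonicity of the distance to a minimizer. It shows that the exact gradient
step is non-expansive. It bounds the drift between the exact and the computed
iterates by a perturbation lemma. Finally, it converts this drift into an error
in the cost.

In this paper we prove the theorem without any of these four parts. We keep the
unrolled difference quotients of \cite{KG,GKKS}, but in step $k$ we also shrink
the iterate by the factor $1-2/k$, which requires no neurons. If $\varphi\ge0$
denotes the rescaled optimality gap, then the computed iterates $v_k$ satisfy
\begin{equation}\label{eq:intro}
  k\,\varphi(v_k)+\|v_k\|^2\le 3 .
\end{equation}
This follows from a direct induction, in which no exact iterates appear. The
first term in \eqref{eq:intro} gives the error bound, and the second keeps the
iterates in the region where the cost network is accurate. Since there is no
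drift to control, the exponent of $1/\eps$ in the complexity bound drops from
$4r+1$ to $2r+1$.

The ingredients come from convex optimization. With exact gradients, our
recursion is the iteratively regularized gradient method (see, e.g.,
\cite{BP,Solodov}), a relative of Halpern's iteration \cite{Halpern}. Sabach and
Shtern \cite{SS} use non-expansiveness to obtain the rate $O(1/k)$ for a closely
related method with the same weights $2/k$. Lyapunov functions built from the
regularized objective appear, e.g., in \cite{BCR}, and \cite{KWD} shows that
decaying regularization keeps stochastic gradient iterates bounded. Our
induction step adapts Polyak's argument for the gradient method \cite{Polyak},
and our estimate for noisy difference quotients is the standard one (cf.\
\cite[Theorem~2.1]{BCCS}). For direct analyses of inexact gradient methods we
refer to \cite{BCS}. What we add is the local inequality \eqref{eq:intro} and
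its use in the construction of the network. None of these optimization results
is assumed below. The only result we import is the approximation theorem for
compositional functions from \cite{KG}, in terms of whose constants
\cite[Theorem~4.5]{GKKS} is formulated.

Section~\ref{sec:prelim} recalls that approximation theorem and describes the
control problem. Section~\ref{sec:weak} contains two lemmas, followed by the
main result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} offers some
closing comments.

We use the following notation. We write $\N=\{1,2,\dots\}$, and $\|\cdot\|$
stands for the Euclidean norm and the associated operator norm. The closed ball
with center $v$ and radius $\rho$ is $\cB_\rho(v)$, and $e_1,\dots,e_m$ are the
unit vectors of $\R^m$. For $\psi\colon\R^m\to\R$ and $h>0$, the vector of
forward difference quotients is
\[
  \nabla_h\psi(v):=\sum_{j=1}^m\frac{\psi(v+he_j)-\psi(v)}{h}\,e_j .
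\]

\section{The compositional framework and the control problem}\label{sec:prelim}

\subsection{Background on compositional functions}

Following \cite{KG}, a \emph{compositional function} is a map $F$ together with
a layered directed acyclic graph that evaluates it. The input nodes carry the
coordinates of the argument, every other node $F_{i,j}$ applies a real-valued
function to the values of its $d_{i,j}$ predecessors, and the output nodes carry
the coordinates of $F$. Edges may skip layers. Nodes that are neither input
nodes nor affine are called \emph{general}, and they form the set $\cV_G^F$.

\begin{assumption}[Assumption 1 in \cite{KG}]\label{asm}
The compositional function $F$ is defined on a cube $[-R,R]^d$. Each general
node $F_{i,j}$ has essentially bounded derivatives up to some order
$m_{i,j}\in\N$ on its domain $[-R_{i,j},R_{i,j}]^{d_{i,j}}$. Along each edge,
the values of the first node lie in the interior of the domain of the second.
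\end{assumption}

The \emph{features} of $F$ are the number $|\cV_G^F|$ and positive numbers
$r_{\max}^F$, $\Lambda^F$, $L_{\max}^F$ that bound, for all general nodes, the
respective quantities
\[
  \frac{d_{i,j}}{m_{i,j}},\qquad
  \max\{R_{i,j}^{m_{i,j}},1\}\sum_{|\alpha|\le m_{i,j}}\|D_\alpha F_{i,j}\|_\infty,
  \qquad |L_{i,j}^F| .
\]
Here $L_{i,j}^F$ is the Lipschitz constant associated with the node in
\cite[Definition~3.6]{KG}.

A \emph{neural network} is a compositional function with affine output nodes
whose general nodes, the \emph{neurons}, have the form
$y\mapsto\sigma(\omega^\top y+b)$. We fix a smooth non-polynomial activation
function $\sigma$, which matters only through Theorem~\ref{thm:KG}. Hidden
affine nodes can be absorbed into their successors. Accordingly, as in the
complexity estimates of \cite{KG,GKKS}, the \emph{size} of a network is its
number of neurons. Any map assembled from networks by composition and affine
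operations is again a network, and its size is at most the sum of the sizes of
the copies used.

\begin{theo}[Theorem 4.10 in \cite{KG}]\label{thm:KG}
Let $F$ satisfy Assumption~\ref{asm}. For every $w\in\N$ there is a NN $F^\net$
of size $w|\cV_G^F|$ with
\[
  \sup_{y\in[-R,R]^d}\|F(y)-F^\net(y)\|\le a_F\,w^{-1/r_{\max}^F},
  \qquad a_F:=C_F\,\Lambda^F L_{\max}^F\,|\cV_G^F| ,
\]
where $C_F>0$ depends only on the pairs $(d_{i,j},m_{i,j})$ of the general
nodes.
\end{theo}

\subsection{Convex optimal control with compositional data}

The next setting collects the hypotheses of \cite[Theorem~4.5]{GKKS}.

\begin{setting}\label{set}
Let $n,q,N\in\N$ and $m:=qN$. Let $f\colon\R^n\times\R^q\to\R^n$ and
$g\colon\R^n\to\R$ be compositional functions with $\cC^2$ nodes. For
$x\in\R^n$ and $U=(u_0,\dots,u_{N-1})\in\R^m$ define the states and the cost by
\[
  x_0:=x,\qquad x_{k+1}:=f(x_k,u_k),\qquad J(x,U):=g(x_N).
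\]
Let $\Omega\subset\R^n$ be compact, let $\cU\subset\R^m$ be convex, and let
$U_0\in\cU$ and $\gamma>0$ satisfy $\cB_{3\gamma}(U_0)\subset\cU$. Assume for
every $x\in\Omega$ that $J(x,\cdot)$ is convex on $\cU$ and attains its minimum
over $\cU$ at some $U^*(x)\in\cB_\gamma(U_0)$. Let $R>1$ be so large that
$\cB_{2\gamma}(U_0)\subset[-R,R]^m$ and
\begin{equation}\label{eq:cube}
  x_k\in[-R/2,R/2]^n\qquad\text{for all }x\in\Omega,\
  U\in\cB_{2\gamma}(U_0),\ 0\le k\le N .
\end{equation}
Assume that $f$ on $[-R,R]^{n+q}$ and $g$ on $[-R,R]^n$ satisfy
Assumption~\ref{asm}, and let $L^f$ and $L^g$ be their Lipschitz constants on
these cubes. Finally, let $r:=\max\{r_{\max}^f,r_{\max}^g\}$ and
\[
  L_1:=\max_{\Omega\times\cB_{3\gamma}(U_0)}\|\nabla_U J\|,\qquad
  L_2:=\max_{\Omega\times\cB_{2\gamma}(U_0)}\|D_U^2J\| .
\]
\end{setting}

\begin{remark}
By compactness, \eqref{eq:cube} holds for all large $R$. In the statement of
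\cite[Theorem~4.5]{GKKS} its index range is printed as $0\le k\le N-1$. The
proof given there uses it for $k=N$ too, in order to place the approximate
terminal state in the cube on which $g$ is approximated. We therefore treat the
printed range as a misprint.
\end{remark}

\section{Weak approximations for convex problems}\label{sec:weak}

\subsection{A weak error estimate for regularized descent}

The first lemma contains all the optimization theory that we need. In it,
$\varphi$ plays the role of the rescaled cost and $\psi$ that of its
approximation. No convexity or regularity is required of $\psi$.

\begin{lemma}\label{lem:descent}
Let $m,K\in\N$ with $K\ge4$, and let $h:=1/(K\sqrt m)$. Let
$\varphi\colon\cB_2(0)\subset\R^m\to[0,\infty)$ be a convex $\cC^2$ function
with $\|\nabla\varphi\|\le\frac14$ and $\|D^2\varphi\|\le\frac14$ that vanishes
at some $v^*\in\cB_1(0)$. Let $\psi\colon\R^m\to\R$ satisfy
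$|\psi-\varphi|\le h^2/4$ on $\cB_2(0)$. Then the sequence
\begin{equation}\label{eq:iteration}
  v_4:=0,\qquad v_{k+1}:=\Bigl(1-\frac2k\Bigr)v_k-\nabla_h\psi(v_k)
\end{equation}
satisfies $v_k\in\cB_2(0)$ and $k\,\varphi(v_k)+\|v_k\|^2\le3$ for all
$k\in\{4,\dots,K\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Write $E_k(v):=k\varphi(v)+\|v\|^2$. The claim holds for $k=4$, because
$E_4(0)=4\varphi(0)\le\|v^*\|\le1$. Assume that it holds for some $k<K$.

Then $\|v_k\|\le\sqrt3$. Since $h\le\frac14$ and $\sqrt3+\frac14<2$, all points
$v_k+he_j$ lie in $\cB_2(0)$. By Taylor's formula and the bound on
$|\psi-\varphi|$, each coordinate of $\nabla_h\psi(v_k)-\nabla\varphi(v_k)$ has
modulus at most $h/8+h/2\le h$. This vector thus has norm at most
$h\sqrt m\le1/k$. In particular,
\[
  \|v_{k+1}\|\le\Bigl(1-\frac2k\Bigr)\sqrt3+\frac14+\frac1k
  \le\sqrt3+\frac14<2 .
\]

Put $z:=\nabla E_k(v_k)=k\nabla\varphi(v_k)+2v_k$ and
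$\xi:=k(\nabla_h\psi(v_k)-\nabla\varphi(v_k))$, so that $\|\xi\|\le1$ and
$v_{k+1}=v_k-(z+\xi)/k$. As $\|D^2E_k\|\le k/4+2\le k$ on $\cB_2(0)$, Taylor's
formula gives
\begin{equation}\label{eq:upper}
  E_k(v_{k+1})\le E_k(v_k)-\frac{\langle z,z+\xi\rangle}{k}+\frac{\|z+\xi\|^2}{2k}
  =E_k(v_k)+\frac{\|\xi\|^2-\|z\|^2}{2k}.
\end{equation}
The convexity of $\varphi$ gives
\begin{equation}\label{eq:lower}
  1\ge E_k(v^*)\ge E_k(v_k)+\langle z,v^*-v_k\rangle+\|v^*-v_k\|^2
  \ge E_k(v_k)-\frac{\|z\|^2}{4}.
\end{equation}
Inserting $\|z\|^2\ge4E_k(v_k)-4$ from \eqref{eq:lower} into \eqref{eq:upper}
and using $E_k(v_k)\le3$, we obtain
\[
  E_k(v_{k+1})\le\Bigl(1-\frac2k\Bigr)E_k(v_k)+\frac{5}{2k}
  \le3\Bigl(1-\frac1k\Bigr).
\]
Since $E_{k+1}\le(1+\frac1k)E_k$ on $\cB_2(0)$, it follows that
$E_{k+1}(v_{k+1})\le3$.
\end{proof}

\subsection{Neural network approximations of the cost functional}

A network for $J$ is obtained by composing networks for $f$ and $g$. This step
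is the same as in \cite{KG,GKKS}, and we prove it for completeness. With $a_f$
and $a_g$ from Theorem~\ref{thm:KG}, define
\begin{equation}\label{eq:constants}
  S:=N|\cV_G^f|+|\cV_G^g|,\qquad
  \fC:=a_g+(1+L^g)\,a_f\sum_{j=0}^{N-1}(L^f)^j .
\end{equation}

\begin{lemma}\label{lem:cost}
Assume Setting~\ref{set} and let $\delta\in(0,\frac12]$. Then there is a NN
$J_\delta^\net$ of size at most $S(1+\fC^r)\delta^{-r}$ such that
$|J_\delta^\net-J|\le\delta$ on $\Omega\times\cB_{2\gamma}(U_0)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $w:=\lfloor(\fC/\delta)^r\rfloor+1$ and $\eta:=w^{-1/r}$, so that
$\fC\eta\le\delta$. Theorem~\ref{thm:KG} provides networks $f^\net$ and $g^\net$
with errors at most $a_f\eta$ and $a_g\eta$ on the respective cubes. Set
\[
  \hat x_0:=x,\qquad \hat x_{k+1}:=f^\net(\hat x_k,u_k),\qquad
  J_\delta^\net(x,U):=g^\net(\hat x_N).
\]
This network has size at most $Sw\le S(1+\fC^r)\delta^{-r}$. For
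$(x,U)\in\Omega\times\cB_{2\gamma}(U_0)$ we claim that
\begin{equation}\label{eq:states}
  \|\hat x_k-x_k\|\le a_f\eta\sum_{j=0}^{k-1}(L^f)^j,\qquad 0\le k\le N .
\end{equation}
This is clear for $k=0$. The right-hand side is at most $\fC\eta\le\frac12<R/2$,
so \eqref{eq:states} and \eqref{eq:cube} imply $\hat x_k\in[-R,R]^n$. For $k<N$
we then have $\|\hat x_{k+1}-x_{k+1}\|\le a_f\eta+L^f\|\hat x_k-x_k\|$, which
proves \eqref{eq:states} by induction. Finally,
\[
  |g^\net(\hat x_N)-g(x_N)|\le a_g\eta+L^g\|\hat x_N-x_N\|\le\fC\eta\le\delta .
  \qedhere
\]
\end{proof}

\subsection{Neural network approximations of optimal controls}

The main result follows by running the recursion of Lemma~\ref{lem:descent} on
the network of Lemma~\ref{lem:cost}.

\begin{theo}\label{thm:main}
Assume Setting~\ref{set}, let $\fC$ be as in \eqref{eq:constants}, and let
\[
  M:=1+4\gamma L_1+4\gamma^2L_2,\qquad C_1:=64M,\qquad C_2:=8M .
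\]
For every $\eps\in(0,1)$ there is a NN $U_\eps^{*\net}\colon\Omega\to\cU$ with
\[
  J(x,U_\eps^{*\net}(x))-J(x,U^*(x))\le\eps\qquad\text{for all }x\in\Omega
\]
and
\begin{equation}\label{eq:size}
  \size(U_\eps^{*\net})\le C_1^rC_2\,\bigl(N|\cV_G^f|+|\cV_G^g|\bigr)\,
  (1+\fC^r)\,\frac{(qN)^{r+1}}{\eps^{2r+1}} .
\end{equation}
\end{theo}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose
\[
  K:=\Bigl\lceil\frac{3M}{\eps}\Bigr\rceil,\qquad h:=\frac{1}{K\sqrt m},\qquad
  \delta:=\frac{Mh^2}{4}=\frac{M}{4mK^2}.
\]
Then $\max\{4,M\}\le K\le4M/\eps$, and hence $\eps^2/(64Mm)\le\delta\le\frac14$.
Take $J_\delta^\net$ from Lemma~\ref{lem:cost}. For each $x\in\Omega$, the
functions
\[
  \varphi(v):=\frac{J(x,U_0+\gamma v)-J(x,U^*(x))}{M},\qquad
  \psi(v):=\frac{J_\delta^\net(x,U_0+\gamma v)-J(x,U^*(x))}{M}
\]
satisfy the hypotheses of Lemma~\ref{lem:descent} with
$v^*=(U^*(x)-U_0)/\gamma$. Indeed, on $\cB_2(0)$ the function $\varphi$ is
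convex and nonnegative, $\|\nabla\varphi\|\le\gamma L_1/M\le\frac14$,
$\|D^2\varphi\|\le\gamma^2L_2/M\le\frac14$, and
$|\psi-\varphi|\le\delta/M=h^2/4$. Let $v_k(x)$ be the iterates
\eqref{eq:iteration}, and define
\[
  U_\eps^{*\net}(x):=U_0+\gamma\,v_K(x).
\]
Lemma~\ref{lem:descent} shows that
$U_\eps^{*\net}(x)\in\cB_{2\gamma}(U_0)\subset\cU$ and that
\[
  J(x,U_\eps^{*\net}(x))-J(x,U^*(x))=M\varphi(v_K(x))\le\frac{3M}{K}\le\eps .
\]

The term $J(x,U^*(x))$ cancels in $\nabla_h\psi$. Each step of
\eqref{eq:iteration} therefore consists of $m+1$ copies of $J_\delta^\net$ and of
affine operations whose coefficients do not depend on $x$. Thus
$U_\eps^{*\net}$ is a NN, and
\[
  \size(U_\eps^{*\net})\le(m+1)K\,S(1+\fC^r)\,\delta^{-r}
  \le2m\cdot\frac{4M}{\eps}\cdot S(1+\fC^r)\Bigl(\frac{64Mm}{\eps^2}\Bigr)^{r}.
\]
As $m=qN$, this is \eqref{eq:size}.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~4.5]{GKKS}, which asserts
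\eqref{eq:size} with the larger factor $\eps^{-(4r+1)}$. The constants have the
form required there. Namely, $C_1$ and $C_2$ are polynomials in $\gamma$, $L_1$,
and $L_2$, while $\fC$ has degree less than $N$ in $L^f$ and degree at most one
in each of $L^g$, $C_f$, $L_{\max}^f$, $\Lambda^f$, $|\cV_G^f|$, $C_g$,
$L_{\max}^g$, $\Lambda^g$, and $|\cV_G^g|$.

\begin{remark}
Both constructions take a number of steps of order $1/\eps$. In \cite{GKKS} the
gradient errors of all steps are added up. Each of them must then be of order
$\eps^2$, which requires $\delta$ of order $\eps^4$. Lemma~\ref{lem:descent}
tolerates gradient errors of order $\eps$, so that $\delta$ of order $\eps^2$ is
enough.

The lemma also settles a question of domains. The comparison with exact
gradient descent in \cite{GKKS} locates the computed iterates only in
$\cB_{3\gamma}(U_0)$, whereas $J_\delta^\net$ is known to be accurate on
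$\cB_{2\gamma}(U_0)$. In the proof above, every point at which $J_\delta^\net$
is evaluated lies in $\Omega\times\cB_{2\gamma}(U_0)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Given a network for the cost, the weak approximation theorem of \cite{GKKS}
reduces to the inequality $k\varphi(v_k)+\|v_k\|^2\le3$. One induction yields
both the accuracy and the admissibility of the computed control, with a smaller
network than before. The control system enters only through
Lemma~\ref{lem:cost}, so the argument applies to any parametric convex problem
that satisfies the same derivative bounds and the same condition on its
minimizers, and whose objective can be approximated by networks. We do not claim
that the exponent $2r+1$ is optimal, and it would be of interest to find lower
bounds in this framework.

\end{document}
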